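# Which Externalities Allow Fair Allocation? A Dichotomy for Finite Pairwise Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Under additive externalities, removing envy among $n$ agents can require discarding $\Theta(\sqrt n)$ items, whereas one item suffices for some special externalities that reduce to ordinary valuations. We classify all *finite pairwise domains*. In such a domain each agent has one of $q$ types for each item, and her loss when another agent gets the item is given by one of finitely many rules applied to their two types. The rules are arbitrary and may take either sign. We prove that exactly one of two cases holds. Either the types have an ordinal transformation to one dimension, and an allocation that is envy-free up to $2q$ items can always be found in polynomial time, or some instances require $\Omega(\log n)$ items. The case can be decided in polynomial time, and the logarithmic bound is attained.

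For continuous, scale-invariant, strictly positive rules, the alternative sharpens to one item (EF1) versus $\Omega(\log n)$. We also prove that EF1 allocations of additive goods, or of additive chores, exist under arbitrary linear altruism. Finally, with three or more agents, a single agent with externalities can make Pareto optimality incompatible with any bound on envy.

**Keywords:** Resource Allocation · Envy-freeness · Externalities · Dichotomy

## 1 Introduction

We study how to divide $m$ indivisible items among $n$ agents who care about where the items they do not receive end up. A hospital that misses a ventilator minds less when it goes to a hospital in greater need. A firm that misses a licence minds more when it goes to a competitor who can use it. Without such *externalities*, envy over goods can always be reduced to a single item [12].

Mishra, Padala and Gujar [15] showed that this guarantee survives in the *2-D* domain, where an agent does not care which other agent receives an item. They transform such valuations into ordinary, or *1-D*, valuations, and they ask which other domains have a useful transformation. Connor, Dupré la Tour, Narayan and Schierreich [7] have since shown that unrestricted additive externalities require $\Theta(\sqrt n)$ items. This leaves two questions. Which domains have a guarantee that is independent of the number of agents? Can a domain have one for some reason other than a reduction to 1-D?

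We answer both for finite pairwise domains. Each agent has a *type* for each item, such as her level of need. Each ordered pair of agents has a *rule*, such as friend, rival or stranger. The rule converts the two agents' types into the first agent's loss when the item goes to the second instead of to her. A domain lists the permitted types and rules. Every additive instance lies in some finite domain, since we may use a separate type for each agent–item pair. The restriction is that the two lists stay fixed while $n$ and $m$ grow.

**Fairness Notions.** An agent envies another if she would gain from exchanging bundles with him [18]. An allocation is EF$k$ if each such envy disappears after discarding at most $k$ items [2]. For a domain $\mathcal D$, let $k_{\mathcal D}(n)$ be the least $k$ that can be guaranteed with at most $n$ agents.

**Our Approach.** The transformation of [15] preserves the whole set of fair allocations. We ask only for 1-D ranks from which *some* fair allocation can be computed, and we call these a *tiered transformation*. A variant of round robin shows that such a transformation is sufficient. The main work is to show that it is necessary. From an arbitrary domain without one, we extract an obstruction on two types and amplify it into a hard instance.

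**Contributions.**

1. A finite pairwise domain with $q$ types has $k_{\mathcal D}(n)\le 2q$ if it has a tiered transformation, and $k_{\mathcal D}(n)=\Omega(\log n)$ otherwise. The test and the allocation algorithm both run in polynomial time (Theorem 1).
2. The gap is optimal, since one two-type domain has $k_{\mathcal D}(n)=\Theta(\log n)$ (Proposition 1).
3. Suppose each agent adds to her own value an arbitrary nonnegative combination of the others' values. For additive goods, or additive chores, one allocation is EF1 for all such weights simultaneously (Corollary 2). Any uniform negative weight instead costs $\Theta(\sqrt n)$ items (Proposition 2).
4. For continuous, scale-invariant, strictly positive rules on $\mathbb R^d_{>0}$, either EF1 always exists or $k_{\mathcal D}(n)=\Omega(\log n)$ (Theorem 3).
5. Pareto optimality does not extend in the same way. For $n\ge3$, it can be incompatible with EF$k$, for any given $k$, even when only one agent has externalities and she regards all items as identical goods (Theorem 4).

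### Related Work

*Externalities.* Brânzei et al. [5] study externalities in cake cutting, and Seddighin et al. [17] study maximin shares. Aziz et al. [2] define EF$k$ in our model. They prove that EF1 exists for two agents, and for three agents with binary values and no chores. For any number of agents, EF1 is obtained by reduction to 1-D for 2-D valuations [15] and for the agent/item-correlated valuations of Deligkas et al. [8]. Our positive results also let an agent's loss depend on the recipient's value for the item.

*Lower bounds.* Connor et al. [7] prove an $O(\sqrt n)$ upper bound for all additive instances. They match it using the discrepancy bound of Manurangsi and Meka [14]; see also [9] for couples. Their hard instances lie in particular finite domains, and there their bound is stronger than ours. Theorem 1 applies to every finite domain, and by Proposition 1 no bound of that generality can exceed $\log n$. The form of the classification is modelled on Schaefer's theorem for constraint languages [16].

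*Prices.* Our EF1 results use price envy-freeness up to one item, introduced for goods by Barman et al. [3] and established for chores by Mahara [13]. What is new here is its use for externalities.

## 2 Preliminaries

Let $N=[n]$ be the agents and $M$ the items. An allocation $A=(A_1,\dots,A_n)$ is a partition of $M$. Agent $i$ obtains $V_i(j,g)\in\mathbb R$ when agent $j$ receives item $g$, and her utility is $u_i(A)=\sum_j\sum_{g\in A_j}V_i(j,g)$. Following [7], put
$$w_{ij}(g)=V_i(i,g)-V_i(j,g).$$
Functions of items are extended to sets by summation. Exchanging bundles with $j$ changes the utility of $i$ by $w_{ij}(A_j)-w_{ij}(A_i)$. Every family $(w_{ij})_{i\ne j}$ arises from some $V$.

**Important Definitions.**

**Definition 1 (EF$k$ [2] and PO).** An allocation $A$ is EF$k$ if for all $i\ne j$ there is $S\subseteq M$ with $|S|\le k$ and $w_{ij}(A_i\setminus S)\ge w_{ij}(A_j\setminus S)$. It is Pareto optimal (PO) if no allocation raises some utility and lowers none.

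**Definition 2 (Pairwise domain).** A domain $\mathcal D=(\Theta,\Gamma)$ consists of a nonempty set $\Theta$ of types and a nonempty set $\Gamma$ of rules $F:\Theta\times\Theta\to\mathbb R$. An instance of $\mathcal D$ specifies types $\theta_i(g)\in\Theta$ and rules $F_{ij}\in\Gamma$, and has
$$w_{ij}(g)=F_{ij}\big(\theta_i(g),\theta_j(g)\big).$$
The domain is *finite* if $\Theta$ and $\Gamma$ are finite. We write $k_{\mathcal D}(n)$ for the least $k$ such that every instance with at most $n$ agents has an EF$k$ allocation.

Constants in asymptotic notation may depend on $\mathcal D$. Additive 2-D valuations correspond to a single rule that ignores its second argument.

**Links.** For a rule $F$, let $F^*(a,b)=-F(b,a)$, and let $\Gamma^*=\Gamma\cup\{F^*:F\in\Gamma\}$. To *link $i$ to $j$ by $G\in\Gamma^*$* means to set $F_{ij}=G$ if $G\in\Gamma$, and $F_{ji}=G^*$ otherwise. Write $G_{ij}(g)=G(\theta_i(g),\theta_j(g))$.

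In both cases, an EF$k$ allocation has a set $S$ of at most $k$ items with $G_{ij}(A_i\setminus S)\ge G_{ij}(A_j\setminus S)$. Hence
$$G_{ij}(A_i)\ge G_{ij}(A_j)-k\quad\text{if }|G|\le1, \tag{1}$$
$$|A_i|\ge|A_j|-k\quad\text{if }G_{ij}\text{ is a positive constant.} \tag{2}$$

## 3 Reduction from a Finite Domain to 1-D

**Definition 3 (Tiered transformation).** Let $|\Theta|=q$. A tiered transformation is a bijection $\mathfrak T:\Theta\to[q]$, together with a partition of the resulting order into intervals called *tiers*, such that every $G\in\Gamma^*$ satisfies:

- **(T1)** $G(b,c)\le G(a,c)$ whenever $a,c$ are in the same tier and $\mathfrak T(b)\le\mathfrak T(a)$;
- **(T2)** $G(b,c)\le0$ whenever $b$ is in a lower tier than $c$.

For a rule $F\in\Gamma$, (T1) says that $F(b,c)\le F(a,c)$ and $F(c,b)\ge F(c,a)$. Condition (T2) says that $F(b,c)\le0\le F(c,b)$.

*Example.* One tier suffices when an agent's loss grows with her own type and falls with the recipient's type. The rule $F(a,b)=(a-b)b^2$ on $\{1,2,3\}$ is not of this kind under any order, but it has a transformation with three tiers. The domain with types $\{0,1\}$ and rules $a$ and $1-a$ has no transformation. It contains the binary hard instances of [7].

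**Theorem 1.** *Let $\mathcal D$ be a finite pairwise domain with $q$ types.*

*(a) If $\mathcal D$ has a tiered transformation, every instance has an EF$(2q)$ allocation. It can be computed in polynomial time from the tiers and the 1-D values $\mathfrak T(\theta_i(g))$ alone.*

*(b) Otherwise, $k_{\mathcal D}(n)=\Omega(\log n)$.*

*Given the rules as rational tables, one can find a tiered transformation, or determine that none exists, in polynomial time.*

*Proof of (a).* We use a discrete analogue of simultaneous eating [4]. While items remain, perform the following round.

1. Each agent $i$ fixes as her target $a_i$ her highest type among the remaining items.
2. The agents whose targets lie in the highest tier that contains a target become *active*.
3. In any order, each active agent $i$ takes a remaining item $g$ with $\theta_i(g)=a_i$. If none is left, she *passes*.

Every round allocates an item. Once an agent passes, her current target never recurs, so she passes at most $q$ times.

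Fix $i\ne j$ and let $F=F_{ij}$. Consider a round in which neither agent passes. If both are active, say $i$ takes $g$ and $j$ takes $h$. Then $\theta_j(g)$ is no higher than $a_j$, and $\theta_i(h)$ is no higher than $a_i$. By (T1),
$$w_{ij}(g)=F(a_i,\theta_j(g))\ge F(a_i,a_j)\ge F(\theta_i(h),a_j)=w_{ij}(h).$$
If only $i$ is active, her item has $w_{ij}\ge0$ by (T2). If only $j$ is active, his item has $w_{ij}\le0$. So the round contributes nonnegatively to $w_{ij}(A_i)-w_{ij}(A_j)$.

There are at most $2q$ other rounds, and in each of them the pair receives at most one item. Discarding these items removes the envy. ∎

The rest of Theorem 1 is proved in the next section. When all rules are strictly positive, (T2) forces a single tier, which gives a simpler criterion.

**Corollary 1.** *Let $\mathcal D$ be finite with strictly positive rules. Then $k_{\mathcal D}$ is bounded if and only if the types can be ordered so that every rule is nondecreasing in its first argument and nonincreasing in its second.*

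## 4 Non-existence without a Transformation

Throughout this section $\mathcal D$ is finite, and we scale the rules so that $|F|\le1$.

### 4.1 Locating an Obstruction

For nonempty $X\subseteq\Theta$, form a digraph on $X$ with an arc $a\to c$ if $G(a,c)>0$ for some $G\in\Gamma^*$. Loops are allowed. Since $\Gamma^*$ is closed under $*$, there is an arc $c\to a$ exactly when some $G(a,c)$ is negative.

A *source* is a strongly connected component $B$ that no arc enters from $X\setminus B$. Relative to $B$, the *profile* of $a\in X$ is the vector
$$\rho(a)=\big(G(a,c)\big)_{G\in\Gamma^*,\,c\in B}.$$
We compare profiles coordinatewise. Note that $\rho(b)\le0$ for $b\in X\setminus B$. Call $B$ *ordered* if $\rho(a)$ and $\rho(b)$ are comparable for all $a\in B$ and $b\in X$. A source with no internal arc is a single type of profile $0$, and is therefore ordered.

**Lemma 1.** *In polynomial time, one can find either a tiered transformation or a nonempty $X\subseteq\Theta$ with no ordered source.*

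*Proof.* Start with $X=\Theta$. If $X$ has an ordered source $B$, make $B$ the highest tier of $X$, sort it by profile, and continue with $X\setminus B$. Suppose this exhausts $\Theta$.

At each step, $\rho(b)\le0$ for $b\in X\setminus B$, which gives (T2). For (T1) it remains to check that $\rho(b)\le\rho(a)$ for $a\in B$ and $b\in X\setminus B$. If $B$ has no internal arc, then $\rho(a)=0$. Otherwise $\rho(a)$ has a positive entry, and comparability gives the inequality. ∎

From now on, fix $X$ with no ordered source. Every source then has an internal arc, and every vertex has an incoming arc. Thus:

- **(F1)** If $a$ lies in a source $B$, then $\rho(a)$ has a positive entry and a negative entry.
- **(F2)** For every $b\in X$ there is $(G,c)\in\Gamma^*\times X$ with $G(b,c)<0$.

Call two types $a,b$ *polarized* if some $F\in\Gamma$ has $F(a,b)=F(b,a)$, and this value differs from both $F(a,a)$ and $F(b,b)$. We treat polarized pairs first.

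### 4.2 Polarized Pairs

**Lemma 2.** *If $\mathcal D$ has a polarized pair, then $k_{\mathcal D}(n)=\Omega(n^{1/8})$.*

*Proof.* Rename the two types $\pm1$, and give every ordered pair of agents the witnessing rule $F$. Write $F(x,y)=\alpha(x)+\delta(x)y$. By polarization, $\delta_0=\min_x|\delta(x)|>0$.

Let $r\ge4$ be a power of two. The $n=r^4$ agents are the polynomials of degree at most three over the field $\mathbb F_r$. For each $\tau\in\mathbb F_r$ there is a *cell* $M_\tau$ of $n/16$ items. Agent $i$ has type $x_\tau(i)=1$ on $M_\tau$ if $i(\tau)$ lies in a fixed half of the field, and type $x_\tau(i)=-1$ otherwise. For a uniformly random agent, the $x_\tau$ are four-wise independent uniform signs (a standard construction, cf. [1]).

Equip $\mathbb R^N$ with the norm $\|y\|^2=\mathbb E_i\,y(i)^2$. Let $\Pi$ be the orthogonal projection onto the span of $1$ and the $x_\tau$. By four-wise independence, every $f$ in this span has $\mathbb Ef^4\le3\|f\|^4$. If $y$ is supported on at most $n/16$ agents, Hölder's inequality gives
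$$\|\Pi y\|^2=\langle y,\Pi y\rangle\le(3/16)^{1/4}\|y\|\,\|\Pi y\|.$$
Since $\sqrt{3/16}<1/2$, such a $y$ satisfies
$$\|(I-\Pi)y\|^2\ge\|y\|^2/2. \tag{3}$$

Let $A$ be EF$k$. For all $i,j\in N$, put
$$Z(i,j)=\sum_{g\in A_i}F(\theta_i(g),\theta_j(g))=z(i)+\sum_\tau y_\tau(i)\,x_\tau(j),$$
where $y_\tau(i)=\delta(x_\tau(i))\,|A_i\cap M_\tau|$ and $z(i)$ does not depend on $j$. Since $F$ is symmetric on these types, (1) gives $|Z(i,j)-Z(j,i)|\le k$.

For fixed $j$, the function $i\mapsto Z(j,i)$ lies in the range of $\Pi$. Hence $\|(I-\Pi)Z(\cdot,j)\|^2\le k^2$. Averaging over $j$ and using orthonormality of $1$ and the $x_\tau$, we get
$$\sum_\tau\|(I-\Pi)y_\tau\|^2\le k^2 .$$
Each $y_\tau$ is supported on at most $n/16$ agents. Integrality gives $\|y_\tau\|^2\ge\delta_0^2/16$. By (3), $k^2\ge r\delta_0^2/32$. ∎

### 4.3 Test Pairs

**Lemma 3.** *Suppose $X$ has no polarized pair, and let $B$ be a source. There are $a\in B$, $b\in X$ and $\gamma>0$ such that, for all $s,t\ge0$ and $\ell>0$:*

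*(i) some $(G,c)\in\Gamma^*\times X$ has $sG(a,c)+tG(b,c)\le-\gamma(s+t)$;*

*(ii) some $(G,c)\in\Gamma^*\times B$ has $sG(a,c)+tG(b,c)\le\ell\max\{G(a,c),G(b,c)\}-\gamma\ell$.*

*Proof.* Call $a,b$ *blocked* if there are $c\in B$ and a function $H$, either a member of $\Gamma^*$ or a sum of two members, such that $H(a,c)$ and $H(b,c)$ are nonpositive and not both zero.

**Part 1.** We find a blocked pair $a\in B$, $b\in X$ with incomparable profiles.

Call distinct $a,b\in B$ *null* if all rules vanish on $\{a,b\}^2$. Every non-null pair in $B$ is blocked, for one of two reasons.

- Suppose $F(a,b)\ne F(b,a)$ for some rule. Then $H=F+F^*$ vanishes on the diagonal, and one of $H(a,b),H(b,a)$ is negative. So $H$ blocks the pair.
- Otherwise, take a rule $F$ that is nonzero on $\{a,b\}^2$, where now $F^*=-F$. If $F(a,b)=0$, choose $c\in\{a,b\}$ with $F(c,c)\ne0$. If $F(a,b)\neq0$, choose $c\in\{a,b\}$ with $F(c,c)=F(a,b)$, which is possible because the pair is not polarized. In both cases $F$ or $F^*$ blocks the pair at $c$.

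Since $B$ is not ordered, some $a\in B$ and $b\in X$ have incomparable profiles. If $b\notin B$, then $\rho(b)\le0$, and a negative entry of $\rho(a)$ blocks the pair. We may therefore assume that $b\in B$ and that all non-null pairs in $B$ have comparable profiles. Then $a,b$ is null.

By (F1), choose $c\in B$ and $G$ with $G(a,c)<0$. The pair $a,c$ is non-null, so its profiles are comparable. As $G^*(c,a)>0=G^*(a,a)$, we have $\rho(c)\ge\rho(a)$. Hence $G^*(c,b)\ge G^*(a,b)=0$, that is, $G(b,c)\le0$. So $G$ blocks $a,b$ at $c$.

**Part 2.** We show that the pair from Part 1, blocked by $H$ at $c_0$, satisfies (i) and (ii).

Suppose $sG(a,c)+tG(b,c)\ge0$ for all $(G,c)\in\Gamma^*\times X$. The same inequality then holds for $(H,c_0)$, so $s=0$ or $t=0$. By (F2), both are zero. Compactness of the segment $s+t=1$ gives (i) for all small enough $\gamma$.

For (ii), scale so that $\ell=1$, and suppose that some $s,t\ge0$ satisfy
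$$s\rho(a)+t\rho(b)\ge\max\{\rho(a),\rho(b)\}. \tag{4}$$
If $t=0$, then (F1) forces $s=1$, so $\rho(a)\ge\rho(b)$, which is false. If $s=0$, then $\rho(b)$ has a positive entry because $\rho(a)$ does. Then $b\in B$, and the same argument applies. So $s,t>0$.

By (4) and subadditivity of the maximum,
$$sH(a,c_0)+tH(b,c_0)\ge h:=\max\{H(a,c_0),H(b,c_0)\}.$$
The left side is negative and at most $(s+t)h$. Hence $h<0$ and $s+t\le1$. A positive entry of $\rho(a)$ in (4) gives $s+t\ge1$. But a proper convex combination satisfies (4) only if $\rho(a)=\rho(b)$.

So (4) is infeasible. Minimizing its largest violation over $s,t\ge0$ is a linear program. The optimum is attained and is therefore positive, which gives (ii). ∎

### 4.4 The Hard Instance

**Lemma 4.** *If $X$ has no ordered source and no polarized pair, then $k_{\mathcal D}(n)=\Omega(\log n)$.*

*Proof.* For each source $B$, take a pair $a_B,b_B$ from Lemma 3, with one common $\gamma\le1$. Put $\kappa=|\Gamma^*||X|$ and $\varepsilon=\gamma/17$. For a positive integer $L$, let
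$$r=\lceil2\kappa^3/\varepsilon\rceil L,$$
and let $P$ be the least multiple of $r$ that is at least $4(q2^r+4q^3)/\gamma$. There are $m=\kappa PL$ items, divided into $r$ equal cells. There are three kinds of agents.

- *Probes.* For each $(G,c)\in\Gamma^*\times X$ there is a class of $P$ probes, who have type $c$ for every item.
- *Testers.* For each source $B$ and each set $S$ of cells there is one tester. She has type $a_B$ on the cells in $S$ and type $b_B$ elsewhere. Every tester is linked by $G$ to every probe of class $(G,c)$.
- *Relays.* Let $c$ lie in a source and let $d$ be reachable from $c$, possibly with $d=c$. Since $c$ lies on a cycle or a loop, there is a walk $c=c_0\to\dots\to c_h=d$ with $3\le h\le4q$. Add new agents $z_1,\dots,z_{h-1}$ of constant types $c_1,\dots,c_{h-1}$. Link every probe of type $c$ to $z_1$, each relay to the next, and $z_{h-1}$ to every probe of type $d$. Each link uses a member of $\Gamma^*$ that is positive on the corresponding arc.

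No pair of agents is linked twice, so these choices are consistent. Choose all remaining rules arbitrarily. There are at most $q2^r$ testers and $4q^3$ relays, so $n=2^{O(L)}$.

Suppose $A$ is EF$k$ with $4qk\le\varepsilon L$. We derive a contradiction, which proves the lemma.

**Part 1: bundle sizes.** Apply (2) along the relays of a pair $(c,d)$. For every probe $p$ of type $c$, and every agent $z$ who is one of these relays or a probe of type $d$,
$$|A_z|\le|A_p|+\varepsilon L. \tag{5}$$
Each type has a probe with at most $m/P=\kappa L$ items, and each type is reachable from a source. So every probe and every relay holds at most $(\kappa+\varepsilon)L\le2\kappa L-k$ items.

Let a tester for $B$ hold $s$ items of her type $a_B$ and $t$ items of her type $b_B$. By (1),
$$sG(a_B,c)+tG(b_B,c)\ge-2\kappa L\quad\text{for all }(G,c)\in\Gamma^*\times X.$$
By Lemma 3(i), she holds at most $2\kappa L/\gamma$ items.

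By the choice of $P$, testers and relays together hold at most $m/2$ items. So some probe holds at least $L/2$ items. Let $B$ be a source from which that probe's type is reachable, and let $\ell$ be the smallest bundle size among probes with types in $B$. By (5), $\ell\ge L/4$, and all these probes hold between $\ell$ and $\ell+\varepsilon L$ items.

**Part 2: a tester who violates EF$k$.** Write $a=a_B$ and $b=b_B$. Go through the classes $(G,c)\in\Gamma^*\times B$ and select one probe from each, as follows.

The bundles of the previously selected probes meet at most $2\kappa^2L$ cells. These cells contain at most $2\kappa^2Lm/r\le\varepsilon PL$ items. So some probe of the current class holds at most $\varepsilon L$ items in them. Select this probe. Put the new cells met by its bundle into $S$ if $G(a,c)\ge G(b,c)$, and leave them out of $S$ otherwise.

Let $i$ be the tester for $B$ and the resulting set $S$. Let $p$ be the probe selected for $(G,c)$, and put $\mu=\max\{G(a,c),G(b,c)\}$. All but at most $\varepsilon L$ items $g\in A_p$ have $G_{ip}(g)=\mu$. Therefore
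$$G_{ip}(A_p)\ge|A_p|\mu-2\varepsilon L\ge\ell\mu-3\varepsilon L.$$
If $i$ holds $s$ items of her type $a$ and $t$ of her type $b$, then (1) gives
$$sG(a,c)+tG(b,c)\ge\ell\mu-4\varepsilon L$$
for every $(G,c)\in\Gamma^*\times B$. Lemma 3(ii) now gives $\gamma L/4\le\gamma\ell\le4\varepsilon L$. This contradicts $\varepsilon=\gamma/17$. ∎

*Completing the proof of Theorem 1.* Run the procedure of Lemma 1. If it returns a set $X$, then Lemma 2 or Lemma 4 gives $k_{\mathcal D}(n)=\Omega(\log n)$, and by part (a) no tiered transformation exists. This proves (b) and the correctness of the test. ∎

## 5 Growth Rates without a Transformation

We first show that Theorem 1(b) cannot be improved. Let type $1$ mean that an agent wants an item and type $0$ that she does not. She resents losing a wanted item to someone who also wants it, and she is glad when an item she does not want reaches someone who does.

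**Proposition 1.** *For the single rule $F(1,1)=2$, $F(1,0)=1$, $F(0,1)=-1$, $F(0,0)=0$, we have $k_{\mathcal D}(n)=\Theta(\log n)$.*

*Proof.* If type $1$ is highest, (T1) requires $F(1,0)\ge F(1,1)$. If type $0$ is highest, it requires $F(1,0)\le F(0,0)$. Both fail, so Theorem 1(b) gives the lower bound.

For the upper bound, ignore items that nobody wants, since they affect no comparison. Divide every other item equally among the agents who want it. Apply the dependent rounding of Gandhi et al. [10], which rounds the edge weights of a bipartite graph to $\{0,1\}$ with three properties:

- expectations are preserved;
- each vertex degree is rounded to its floor or ceiling;
- for any set of edges at one vertex and any $e\in\{0,1\}$, the probability that all are rounded to $e$ is at most the product of the individual probabilities.

Fix $i\ne j$. Let $Y$ count the items of $A_i$ that $j$ does not want, and let $Z$ count the items of $A_j$ that $i$ does not want. Items wanted by both contribute equally to the two expected bundle sizes. So $|A_j|-|A_i|\le\mathbb EZ-\mathbb EY+2$, and
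$$w_{ij}(A_j)-w_{ij}(A_i)=2|A_j|-2|A_i|+Y-3Z\le4+(Y-2\mathbb EY)+(2\mathbb EZ-3Z).$$
The third property gives $\mathbb E\,2^Y\le \exp(\mathbb EY)$ and $\mathbb E\,2^{-Z}\le \exp(-\mathbb EZ/2)$. By Markov's inequality, the two bracketed terms exceed $u$ with probabilities at most $2^{-u}$ and $2^{-u/3}$, respectively.

Take $u=9\log_2n$. A union bound gives an allocation in which every envy is at most $4+2u$. While an envy is positive, some item can be discarded to reduce it by at least one. ∎

Next consider *linear spite*, where $u_i(A)=v_i(A_i)+\eta\sum_{j\ne i}v_j(A_j)$ with $\eta<0$. The rule is $F(a,b)=a-\eta b$.

**Proposition 2.** *For every $\eta<0$, this rule on the types $\{0,1,2\}$ has $k_{\mathcal D}(n)=\Theta(\sqrt n)$.*

The proof is in Appendix A. The next section shows that positive weights behave very differently.

## 6 EF1 in Scale-Invariant Domains

The bound $2q$ gives nothing for infinitely many types. For these we consider *scale-invariant* rules, which satisfy $F(\lambda a,\lambda b)=\lambda F(a,b)$ for all $\lambda>0$.

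The following lemma is essentially due to Barman et al. [3] for goods and Mahara [13] for chores. Appendix B proves it in the form we need.

**Lemma 5.** *Let the values $v_i(g)$ be nonzero and have a common sign $\sigma\in\{1,-1\}$. There are weights $\beta_i>0$, prices $\pi(g)>0$ and an allocation $A$ such that:*

*(i) $\beta_iv_i(g)\le\sigma\pi(g)$ for all $i$ and $g$, with equality when $g\in A_i$;*

*(ii) $\pi(A_j)-\max_{g\in A_j}\pi(g)\le\pi(A_i)$ for all $i,j$, where the maximum over an empty set is $0$.*

**Theorem 2.** *Let the values $v_i(g)$ be all positive or all negative. There is an allocation, depending only on $v$, that is EF1 whenever $w_{ij}(g)=f_{ij}(v_i(g),v_j(g))$ and every $f_{ij}$ is scale-invariant, nondecreasing in its first argument and nonincreasing in its second.*

*Proof.* Take the allocation of Lemma 5. Fix $i\ne j$, and put $\mu=f_{ij}(\sigma/\beta_i,\sigma/\beta_j)$. By (i), monotonicity and scale invariance,
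$$w_{ij}(g)\ge\mu\pi(g)\ \text{ for }g\in A_i,\qquad w_{ij}(g)\le\mu\pi(g)\ \text{ for }g\in A_j.$$
Let $S$ consist of a most expensive item of $A_j$ if $\mu\ge0$, and of $A_i$ if $\mu<0$. If that bundle is empty, let $S=\emptyset$. By (ii),
$$w_{ij}(A_i\setminus S)-w_{ij}(A_j\setminus S)\ge\mu\big(\pi(A_i\setminus S)-\pi(A_j\setminus S)\big)\ge0.\qquad∎$$

This covers the linear model of altruism used in economics (see, e.g., [11]).

**Corollary 2.** *Let $v_1,\dots,v_n$ be additive, with values all nonnegative or all nonpositive. There is an allocation that is EF1 for the utilities*
$$u_i(A)=v_i(A_i)+\sum_{j\ne i}\eta_{ij}\,v_j(A_j)$$
*simultaneously for all weights $\eta_{ij}\ge0$.*

*Proof.* Here $w_{ij}=v_i-\eta_{ij}v_j$, so Theorem 2 applies if no value is zero. Otherwise, replace the zeros by values of the appropriate sign that tend to zero. One allocation is returned infinitely often. For fixed weights, being EF1 is a closed condition on $v$, so this allocation is EF1 in the limit. ∎

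Combining Theorems 1 and 2 gives a second dichotomy.

**Theorem 3.** *Let $\Theta=\mathbb R^d_{>0}$, and let $\Gamma$ be any nonempty set of continuous, scale-invariant, strictly positive rules. Either every instance has an EF1 allocation, or $k_{\mathcal D}(n)=\Omega(\log n)$.*

*Proof.* Write $a\succeq b$ if $G(a,c)\ge G(b,c)$ for all $G\in\Gamma^*$ and $c\in\Theta$. Suppose two types are incomparable. This is witnessed by a subdomain with at most four types and two rules. Its rules are positive, so it has no tiered transformation, and Theorem 1(b) applies.

Otherwise $\succeq$ is a total preorder. It is closed, and it is invariant under scaling both types by the same factor. Fix $F\in\Gamma$. If $a\sim b$, then $F(a,a)=F(b,b)$, so $\lambda a\not\sim a$ for $\lambda\ne1$. Since $\Theta\times(1,\infty)$ is connected, either $\lambda a\succ a$ for all $a$ and all $\lambda>1$, or $\lambda a\prec a$ for all of them. Put $\sigma=1$ in the first case and $\sigma=-1$ in the second.

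No two types satisfy $\lambda a\succeq b$ for all $\lambda>0$. If they did, take $\lambda<1$, and let $c=\lambda a$ if $\sigma=1$ and $c=\lambda b$ if $\sigma=-1$. Then $a\succeq c\succeq b$, so
$$F(b,a)\le F(c,a)\le F(c,c).$$
The right side tends to zero with $\lambda$, which contradicts positivity.

Fix $e\in\Theta$. For each $a$, the closed sets $\{\lambda:\lambda e\succeq a\}$ and $\{\lambda:\lambda e\preceq a\}$ cover $(0,\infty)$, and neither is the whole interval. So they meet, and $a\sim\varphi(a)e$ for some $\varphi(a)>0$.

Put $v_i(g)=\sigma\varphi(\theta_i(g))$, and define $f_{ij}(x,y)=F_{ij}(|x|e,|y|e)$ for $x,y$ of sign $\sigma$. These satisfy the hypotheses of Theorem 2, so an EF1 allocation exists. ∎

## 7 Efficiency beyond 2-D

For additive goods in 2-D, the transformation of [15] together with [6] gives an allocation that is EF1 and PO. This conclusion fails as soon as one agent distinguishes between recipients, however slightly.

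**Theorem 4.** *Let $n\ge3$. Let $W_1,\dots,W_n$ be reals such that $W_2,\dots,W_n$ are not all equal and $W_1>\min_jW_j$. For every $k$ there is an instance with no allocation that is both EF$k$ and PO, in which $V_1(j,g)=W_j$ for every item $g$, and all other agents have positive values and no externalities.*

*Proof.* Put $d_j=W_1-W_j$, so that $u_1(A)=mW_1-\sum_jd_j|A_j|$. Relabel the agents other than $1$ so that $d_2>0$ and $d_2>d_3$. Choose an integer $\alpha\ge1$ with $\alpha d_2>(\alpha+1)d_3$.

There are $x=k(\alpha+3)+1$ special items and $y$ ordinary items. A special item is worth $\alpha+1$ to agent 2 and $\alpha+2$ to agent 3. All other item values of agents $2,\dots,n$ equal $1$.

Suppose $A$ is EF$k$ and PO. Agent 2's bundle is worth at least $y/n-k(\alpha+1)$ to her, and $|A_1|\ge|A_2|-k$. So for large $y$, agents 1 and 2 each hold at least $\alpha+1$ ordinary items.

No agent other than 2 and 3 holds a special item. Otherwise, exchanging it for an ordinary item of agent 2 would help agent 2 and change no other utility.

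Agent 3 holds no special item either. Otherwise, move one to agent 2, and give agent 3 a total of $\alpha+2$ ordinary items: $\alpha+1$ from agent 2 and one from agent 1. Agent 1 gains $\alpha d_2-(\alpha+1)d_3>0$, and all others are indifferent.

So agent 2 holds all special items. Let $y_2,y_3$ be the numbers of ordinary items held by agents 2 and 3. Then EF$k$ gives
$$(\alpha+1)x+y_2\ge y_3-k,\qquad y_3\ge(\alpha+2)(x-k)+y_2.$$
Adding these yields $x\le k(\alpha+3)$, a contradiction. ∎

In particular, no transformation of these instances (for $k\ge1$) into additive 1-D goods preserves both EF1 and PO.

## 8 Conclusion

In a finite pairwise domain, envy can be bounded independently of the number of agents exactly when the domain has a tiered transformation to 1-D. Otherwise logarithmically many items are needed, and for some domains this is also enough. Under the hypotheses of Theorem 3, bounded envy already implies EF1.

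Several questions remain open. (i) Do finite domains have growth rates other than bounded, $\Theta(\log n)$ and $\Theta(\sqrt n)$? (ii) Which finite domains guarantee exactly EF1? (iii) Corollary 2 is an existence result for goods or for chores. Does it hold for a mixture of the two, and can its allocation be found in polynomial time?

## Appendix

### A Proof of Proposition 2

The upper bound is Theorem 3 of [7]: every additive instance with externalities has an EF$k$ allocation with $k=O(\sqrt n)$.

For the lower bound we use repeated Hadamard columns, as in [14]. Let $r\ge2$ be a power of two, and let $H$ be an $r\times r$ Hadamard matrix whose first row is all ones. Take $r$ cells of $r/2$ items each. Agent $i\in[r]$ values each item of cell $\tau$ at $(3+H_{i\tau})/2\in\{1,2\}$. There are $r$ further *null* agents, who value every item at zero.

For $i\in[r]$ and a null agent $p$, we have $w_{ip}=v_i$ and $w_{pi}=|\eta|v_i$. So an EF$k$ allocation satisfies
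$$|v_i(A_i)-v_i(A_p)|\le2k. \tag{6}$$
Let $y_p\in\mathbb Z_{\ge0}^r$ count the items of $A_p$ in each cell. Row $i$ of $H$ equals $2v_i-\frac32v_1$. By (6), for null agents $p,p'$, every entry of $H(y_p-y_{p'})$ is at most $14k$ in absolute value. Orthogonality gives $\|y_p-y_{p'}\|_2^2\le196k^2$.

For each cell, at least $r/2$ null agents hold none of its items. Summing over ordered pairs of null agents therefore gives
$$r\sum_p|A_p|\le\sum_{p,p'}\|y_p-y_{p'}\|_2^2\le196k^2r^2.$$
So the null agents hold at most $196k^2$ items on average. By (6), every other agent holds at most $392k^2+2k$ items. Hence $r^2/2\le590k^2r$. As $n=2r$, we get $k=\Omega(\sqrt n)$. ∎

### B Proof of Lemma 5

We follow Mahara's strategy [13] of a fixed point followed by a reallocation on a forest. The case $n=1$ is trivial, so let $n\ge2$.

Choose $R$ with $e^R>\max|v_i(g)|/\min|v_i(g)|$. For $x\in[0,R]^n$, put $\beta_i=e^{\sigma x_i}$ and $\pi(g)=|\max_i\beta_iv_i(g)|$. Join each item to the agents who attain its maximum. Call an allocation *optimal* if it assigns items only along these edges. Every optimal allocation satisfies (i).

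**Choosing the weights.** Let $C_i$ be the set of $x$ for which agent $i$ has a cheapest bundle in some optimal allocation. These sets are closed and cover the cube. If $x_i=0$ and some $x_j=R$, then $i$ has no edges, so $x\in C_i$.

Let $d_i(x)$ be the distance from $x$ to $C_i$, and let $d(x)=\max_id_i(x)$. By Brouwer's theorem, the map that sends each $x_i$ to $x_i-d_i(x)+d(x)/2$, truncated to $[0,R]$, has a fixed point $x$.

Suppose $d(x)>0$. An agent $j$ with $d_j(x)=0$ then has $x_j=R$, and an agent $i$ with $d_i(x)=d(x)$ has $x_i=0$. This puts $x$ in $C_i$, a contradiction. So $x$ lies in every $C_i$.

**Choosing the allocation.** Assume first that $v$ is *generic*: on every cycle of the complete agent–item graph, the products of the values on the two alternating edge sets differ. Then the edges defined above form a forest.

Take an optimal allocation that maximizes the least bundle price, and call this price $z$. Let $E_i$ be the set of items adjacent only to $i$. Since $x\in C_i$, we have $\pi(E_i)\le z$.

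Root each tree at an agent, and process the agents from the roots downward. Suppose the current agent $i$ has $\pi(A_i)-\max_{g\in A_i}\pi(g)>z$. Then $A_i$ contains an item that is neither in $E_i$ nor her parent. Give this item to one of its child agents. The price of $A_i$ stays above $z$. Repeat until
$$\pi(A_i)-\max_{g\in A_i}\pi(g)\le z.$$
An agent receives no item after she has been processed, and no bundle price ever falls below $z$. So (ii) holds at the end.

For arbitrary $v$, take generic valuations that converge to $v$. The same $R$ works for all but finitely many of them. Along a subsequence the allocation is constant and $x$ converges. Conditions (i) and (ii) pass to the limit. ∎
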